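# The Minimax Bellman Regret of Gaussian Process Temporal-Difference Learning with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) temporal-difference (TD) learning becomes scalable when the GP prior is replaced by finitely many random features (RFs). The worst-case analysis of Lu and Giannakis for the resulting algorithm, OS-GPTD, yields Bellman regret $\tilde O(T^{2/3})$ over $T$ slots once its terms are balanced. We determine the optimal regret together with its leading constant. For the Gaussian kernel on a $d$-dimensional cube and rewards bounded by $Y$, it is
$$(1+o(1))\,\frac{Y^2(\log T)^{d+1}}{(d+1)!\,(\log\log T)^d}.$$
A calibrated variant of OS-GPTD attains this value with any fixed factor more than $(2\log T/\log\log T)^d/d!$ ordinary RFs. With any fixed factor fewer features, of whatever kind, the worst-case regret is polynomial in $T$. We also find the exact regret exponent under the original isotropic prior, reduce the RF approximation term for general shift-invariant kernels, and halve the constant in the long-term reward prediction bound.

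## 1 Introduction

Policy evaluation asks a reinforcement learning agent to estimate, from a stream of states and rewards, the discounted reward that will follow each state. GPTD [2] places a GP prior on this value function. Its cost grows with the length of the stream, so Lu and Giannakis [1] replaced the GP by $D$ random Fourier frequencies [3]. This gives an online scalable algorithm, OS-GPTD.

Their main result [1, Thm. 1] bounds the Bellman regret by $O(D\log T+\epsilon T)$, provided that the algorithm's own Bellman errors stay bounded. They deduce regret $O(\log T)$ by taking $\epsilon$ of order $\log T/T$. That step does not go through, because the stated success probability is positive only when $D\gtrsim\epsilon^{-2}$. Balancing the two terms gives $\tilde O(T^{2/3})$. This leaves two questions: how small can the regret be, and how many features does it take?

Worst-case analysis of TD methods goes back to Schapire and Warmuth [4]. Forster and Warmuth [5] obtained logarithmic regret for finite-dimensional linear predictors, and Sun and Bagnell [6] related Bellman regret to long-term prediction error. For kernel classes, the closest results concern online regression with the Vovk–Azoury–Warmuth (VAW) forecaster [7, 8]. With RFs, Rokhlin and Gurtovaya [9] obtain expected regret $O(\sqrt T\log T)$ from about $\sqrt T$ features. For the Gaussian kernel, Jézéquel, Gaillard and Rudi [10] obtain $O(\log^{d+1}T)$ from $O(\log^dT)$ Taylor features. Their log-determinant bounds, combined with recent estimates of the information gain [11, 12], give the order $(\log T)^{d+1}/(\log\log T)^d$. To our knowledge, neither the leading constant of the minimax regret nor the number of features it requires was known.

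**Contributions.**

- **c1)** For a class of smooth kernels that includes the Gaussian one, Theorem 1 gives the minimax Bellman regret and the number of features necessary and sufficient to attain it. Both have exact leading constants. Nothing is assumed about the algorithm's iterates.
- **c2)** Theorem 2 halves the constant in the long-term prediction bound of [1] and adds a finite-time remainder.
- **c3)** Theorem 3 gives the exact regret exponent under the isotropic prior of [1]. It also shows that the unmodified OS-GPTD, suitably tuned, attains the order in c1) under the assumption of [1]. Theorem 4 treats general kernels. With a finite second spectral moment, it lowers $\epsilon$ from $\tilde O(D^{-1/2})$ to $\tilde O(D^{-1/2-1/d})$.

## 2 Preliminaries

The state space is $\mathcal S=[-1,1]^d$ and the discount factor is $\gamma\in(0,1)$. In slot $t$ the agent sees $s_t$ and announces a value function $v_t$. The reward $r_t$ and the next state $s_{t+1}$ are then revealed. The Bellman error of a function $v$ is
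$$l_t(v):=\big(r_t-v(s_t)+\gamma v(s_{t+1})\big)^2 .$$
The kernel is $\kappa(s,s')=\mathbb E\cos(\zeta^\top(s-s'))$, where $\zeta$ has an even probability density $\pi$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and fix $b>0$. The regret is
$$\mathcal R(T;v):=\sum_{t=1}^T\big(l_t(v_t)-l_t(v)\big),\qquad \mathcal R(T):=\sup_{\|v\|_{\mathcal H}\le b}\mathcal R(T;v).$$

Write $\psi(s):=\kappa(\cdot,s)\in\mathcal H$. We use two standard facts:
$$\|\partial^\alpha\psi(s)\|_{\mathcal H}^2=\mathbb E\,\zeta^{2\alpha},\qquad \Big\|\int f(\zeta)e^{i\zeta^\top(\cdot)}d\zeta\Big\|_{\mathcal H}^2\le\int\frac{|f|^2}{\pi}. \tag{1}$$
The first holds when the moments exist, and the second when the function on the left is real. In particular, $\|v\|_\infty\le\|v\|_{\mathcal H}$.

Given i.i.d. frequencies $\zeta_1,\dots,\zeta_D\sim\pi$, the RF vector is
$$\phi(s):=D^{-1/2}\big(\sin\zeta_j^\top s,\ \cos\zeta_j^\top s\big)_{j\le D}\in\mathbb R^{2D}.$$

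All algorithms below share one recursion. It is specified by a finite-dimensional feature map $\varphi$, a matrix $J_0\succ0$, and a closed convex set $\mathcal C\ni0$. With $h_t:=\varphi(s_t)-\gamma\varphi(s_{t+1})$, let
$$F_t(w):=w^\top J_0w+\sum_{i\le t}(r_i-h_i^\top w)^2,\qquad w_t:=\arg\min_{\mathcal C}F_t,\qquad J_t:=J_{t-1}+h_th_t^\top. \tag{2}$$
Thus $w_t$ is the Gaussian posterior mean, projected onto $\mathcal C$ in the metric $J_t$. OS-GPTD is the case $\varphi=\phi$, $J_0=\lambda I$, $\mathcal C=\mathbb R^{2D}$ and $v_t=\phi^\top w_{t-1}$. Here $\lambda$ is the ratio of the noise variance to the prior variance.

**Notation.** Asymptotics are for $T\to\infty$ with $d,\gamma,b$, the kernel and the reward bound fixed. The constants $K\ge1$ and $c>0$ do not depend on $n,D,T$ or the trajectory, and may change between lines. Let $N_n:=\binom{n+d}{d}$, $N_{-1}:=0$, and $|f|_k:=\max_{|\alpha|\le k}\|\partial^\alpha f\|_\infty$, with suprema taken over $\mathcal S$. If all derivatives of $f$ of order less than $k$ vanish at $0$, Taylor's theorem gives
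$$\|f\|_\infty\le\frac{d^k}{k!}\max_{|\alpha|=k}\|\partial^\alpha f\|_\infty . \tag{3}$$

## 3 Scalable TD learning with a calibrated GP

We keep the RFs of [1] and make three changes. The prior covariance is calibrated to the sampled frequencies, the estimate is projected onto a ball, and the predicted reward is shrunk according to its posterior variance.

The calibration uses the following tool. Spectral convergence of RF spans was established by Ming and Yu [13, 14]. Appendix A proves the version needed here, which tracks the number of features and the size of the coefficients.

**Lemma 1.** *Fix $\eta>0$ and any spectral density $\pi$. Let $n$ be large enough, and let $2D\ge(1+\eta)N_n$. With probability at least $1-e^{-cN_n}$ there are functions $u_\alpha=\phi^\top\theta_\alpha$, $|\alpha|\le n$, such that*
$$\partial^{\alpha'}u_\alpha(0)=\mathbf 1\{\alpha=\alpha'\}\quad(|\alpha'|\le n),\qquad\|\theta_\alpha\|\le\sqrt D\,K^n,$$
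*and the operator $\Pi f:=\sum_{|\alpha|\le n}\partial^\alpha f(0)\,u_\alpha$ satisfies*
$$\|f-\Pi f\|_\infty\le(K/n)^n|f|_{n+1}\qquad\text{for all }f\in C^{n+1}(\mathcal S). \tag{4}$$

Each $\theta_\alpha$ is found by a linear program before any data arrive. For a smooth kernel, define the calibrated features
$$\check\psi(s):=\sum_{|\alpha|\le n}u_\alpha(s)\,\partial^\alpha\psi(0)\ \in\ \mathcal H_n:=\operatorname{span}\{\partial^\alpha\psi(0):|\alpha|\le n\}.$$
Inner products in $\mathcal H_n$ are given by derivatives of $\kappa$ at the origin. Since $\check\psi$ is a linear image of $\phi$, using it amounts to changing the prior covariance of the RF weights.

**Algorithm 1 (calibrated OS-GPTD).** Run (2) on $\mathcal H_n$ with $\varphi=\check\psi$, $J_0=\lambda I$, $\lambda=\log T$ and $\mathcal C=\{\|w\|\le b\}$. In slot $t$, put $h(s):=\check\psi(s_t)-\gamma\check\psi(s)$ and
$$p_t(s):=h(s)^\top w_{t-1}\,\big(1-h(s)^\top J_{t-1}^{-1}h(s)\big).$$
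Announce
$$v_t:=\Pi f_t,\qquad\text{where}\quad f_t(s):=\frac{p_t(s_t)}{\gamma(1-\gamma)}-\frac{p_t(s)}{\gamma}.$$

The number $p_t(s)$ is the reward predicted for a move to $s$. Its second factor is the first-order expansion of the VAW shrinkage [7, 8]. The function $f_t$ encodes all these predictions before $s_{t+1}$ is known, because
$$f_t(s_t)-\gamma f_t(s)=p_t(s)\qquad\text{for every }s. \tag{5}$$
The announced $v_t$ lies in the span of the $2D$ RFs. One slot requires linear algebra in dimension at most $2D$ and a scalar root search for the projection.

## 4 Worst-case performance analysis

### 4.1 Bellman error regret analysis

We use the following assumptions.

- **as1)** The rewards satisfy $|r_t|\le Y$.
- **as2)** There are $\beta\in(0,1]$ and $A\ge1$ such that, for every integer $k\ge1$,
$$\big(\mathbb E\|\zeta\|_\infty^{2k}\big)^{1/2k}\le Ak^{1-\beta},\qquad \pi(\zeta)\ge e^{-Ak}\ \text{ whenever }\|\zeta\|_\infty\le k^{1-\beta}/A .$$

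Every Gaussian kernel satisfies as2) with $\beta=1/2$. Densities proportional to $e^{-\|\zeta\|^p}$, $p>1$, satisfy it with $\beta=1-1/p$, and the sinc kernel with $\beta=1$.

The first step is a form of the usual ridge regression potential argument [7, 8]. For recursion (2), write
$$F_t^*:=F_t(w_t),\qquad m_t:=h_t^\top w_{t-1},\qquad q_t:=h_t^\top J_{t-1}^{-1}h_t,\qquad \Lambda_T:=\log\det(J_0^{-1}J_T).$$

**Lemma 2.** *The following hold on every trajectory.*

1. $\sum_{t\le T}(r_t-m_t)^2\ge F_T^*$.
2. *If $|r_t-m_t|\le B_e$ for all $t$, then $\sum_{t\le T}(r_t-m_t)^2\le F_T^*+B_e^2\Lambda_T$.*
3. *Under as1), if $q_t\le\bar q\le1$ for all $t$, then $\sum_{t\le T}(r_t-(1-q_t)m_t)^2\le F_T^*+(1+\bar q)Y^2\Lambda_T$.*

The lower bounds rest on a finite set of states on which the RKHS ball is large, degree by degree.

**Lemma 3.** *Under as2), for every $n\ge1$ there are a set $\mathcal X_n\subset\mathcal S$ of $N_n$ states and subspaces $E_0\subset\dots\subset E_n=\mathbb R^{\mathcal X_n}$ with $\dim E_k=N_k$, such that every $y\in E_k$ is the restriction of some $v\in\mathcal H$ with*
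$$\|v\|_{\mathcal H}\le K^nn^{\beta k}\|y\|_\infty .$$

The two lemmas are proved in Appendices B and C. Now define
$$n_T:=\frac{\log T}{\beta\log\log T},\qquad D_T:=\frac{n_T^d}{2\,d!},\qquad \Gamma_T:=\frac{(n_T/2)^d\,\log T}{(d+1)!}.$$

**Theorem 1.** *Let as1) and as2) hold.*

*(a) Fix $\eta>0$ and let $D\ge(1+\eta)D_T$. Run Algorithm 1 with $n=\lfloor(1+\eta/2)^{1/d}n_T\rfloor$. For large $T$, with probability at least $1-e^{-cD_T}$ over the frequencies,*
$$\mathcal R(T)\le(1+o(1))\,Y^2\Gamma_T\qquad\text{simultaneously on all trajectories.}$$

*(b) For every agent, randomized or not, there is a trajectory with*
$$\mathbb E\,\mathcal R(T)\ge(1-o(1))\,Y^2\Gamma_T .$$

*(c) Fix $\rho\in(0,1)$. Let $\mathcal F$ be any linear space of functions on $\mathcal S$ with dimension at most $2\rho^dD_T$. For every agent that always announces $v_t\in\mathcal F$, there is a trajectory with*
$$\mathbb E\,\mathcal R(T)\ge T^{1-\rho-o(1)} .$$

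The proof is in Appendix D. By (a) and (b), the minimax regret is asymptotic to $Y^2\Gamma_T$. This value does not depend on $\gamma$, on $b$, or on the kernel's lengthscale. By (a) and (c), the threshold for the number of features is $2D_T$. The trajectory in (c) may depend on $\mathcal F$, which is the relevant adversary for a guarantee that holds on all trajectories at once.

**Remark 1.** The proof of (b) also shows, without as2), that the minimax regret divided by $\log T$ tends to infinity for every kernel with a spectral density. Hence no algorithm has regret $O(\log T)$ on all trajectories with bounded rewards.

### 4.2 Long-term reward prediction error bound

On an infinite trajectory, let $\bar v_t:=\sum_{i\ge t}\gamma^{i-t}r_i$. We predict it from the current estimate without shrinkage, so the error is $e_t:=\check\psi(s_t)^\top w_{t-1}-\bar v_t$. A comparator $v$ has error $e_t^*:=v(s_t)-\bar v_t$.

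**Theorem 2.** *On the event of Theorem 1(a), for all trajectories satisfying as1) and all $\|v\|_{\mathcal H}\le b$,*
$$\Big(\sum_{t\le T}e_t^2\Big)^{1/2}\le\frac{1+\gamma}{1-\gamma}\Big(\sum_{t\le T}e_t^{*2}\Big)^{1/2}+O\big(\sqrt{\Gamma_T}\big).$$

The proof is in Appendix E. The resulting factor for mean-square errors is $(1+\gamma)^2/(1-\gamma)^2$, half of that in [1, Thm. 2] and [6]. Algorithms designed for the long-term error alone achieve factor one against linear predictors [4, 5].

## 5 Scalable TD learning with other priors and kernels

Both algorithms in this section run (2) with $\varphi=\phi$ and announce $v_t=\phi^\top w_{t-1}$, as in [1]. Let $\mathcal C_V:=\{w:\|\phi^\top w\|_\infty\le V\}$.

### 5.1 The isotropic prior

**Theorem 3.** *Let as1) and as2) hold, and fix $\rho>0$ and $\nu\ge0$. Take $D\sim\rho^dD_T$, $J_0=T^{-\nu}I$ and $\mathcal C=\mathcal C_{2b}$. Put $\rho_\nu:=\beta(1+\nu)/(2-\beta)$. Then, in probability over the frequencies,*
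$$\frac{\log\sup\mathcal R(T)}{\log T}\longrightarrow\max\{0,\ 1-\rho,\ 1-\rho_\nu\},$$
*where the supremum is over trajectories. If $\min\{\rho,\rho_\nu\}>1$, then $\sup\mathcal R(T)=O(\Gamma_T)$ with probability tending to one.*

*For the unmodified OS-GPTD, where $\mathcal C=\mathbb R^{2D}$, the lower bound on the exponent still holds. The upper bounds hold on all trajectories on which $|r_t-m_t|\le B_e$ for a fixed $B_e$, as assumed in [1].*

The proof is in Appendix F. For the Gaussian kernel, the exponent is $\max\{0,1-\rho,(2-\nu)/3\}$. With $\rho>1$, a constant prior variance therefore gives regret $T^{2/3+o(1)}$, while a prior variance $T^\nu$ with $\nu>2$ gives the optimal order.

### 5.2 General kernels

The $2D$ features are almost surely linearly independent on $\mathcal S$. By the Kiefer–Wolfowitz theorem [15], there is then a probability measure $\mu$ on $\mathcal S$ such that
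$$J_0:=\int\phi\phi^\top d\mu\qquad\text{satisfies}\qquad\sup_s\phi(s)^\top J_0^{-1}\phi(s)=2D. \tag{6}$$
The next result uses this prior and the comparators of [1], which are kernel expansions with bounded coefficient sum.

**Theorem 4.** *Let as1) hold, and suppose $\mathbb E\|\zeta\|^p<\infty$ for some $p>0$. Use (6) and $\mathcal C=\mathcal C_{2C}$. For $\delta\in(0,1)$, put*
$$\epsilon_D:=K\sqrt{\Pr\big(\|\zeta\|_\infty>cD^{1/d}\big)\,\frac{\log(D/\delta)}{D}}+e^{-cD^{1/d}} .$$
*Let $D$ be large enough, with $\epsilon_D\le1$. With probability at least $1-\delta-e^{-cD}$, for all $T$, all trajectories, and all $v=\sum_ia_i\kappa(\cdot,x_i)$ with $x_i\in\mathcal S$ and $\sum_i|a_i|\le C$,*
$$\mathcal R(T;v)\le2D(Y+4C)^2\log(1+4T)+4C^2+4C(Y+3C)\,\epsilon_DT .$$

The proof is in Appendix G. Markov's inequality gives $\epsilon_D=O\big(D^{-1/2-p/(2d)}\sqrt{\log(D/\delta)}\big)$. The bound in [1] requires $p=2$ and has $\epsilon\gtrsim D^{-1/2}$. Theorem 4 also covers the Laplace kernel, whose second spectral moment is infinite.

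## 6 Conclusions

For smooth shift-invariant kernels, the minimax Bellman regret is asymptotic to $Y^2\Gamma_T$, and ordinary RFs attain it with the fewest features possible. The results are asymptotic in $T$ for fixed $d$, and the $o(1)$ terms decay slowly. Algorithm 1 needs $T$ and $b$ in advance, and its RF coefficients can be large. We have not studied its numerical behavior. For kernels outside as2), the exact minimax regret remains open.

## Appendix A. Proof of Lemma 1

We use the multivariate Remez inequality [16]. If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ has positive volume, and $P$ is a polynomial of degree at most $n$, then
$$\sup_Q|P|\le\big(4d\,|Q|/|E|\big)^n\sup_E|P|.$$
Step 2 is a sample compression argument of the kind used in [17].

*Step 1: frequencies in a fixed cube.* Assume $\eta\le1$. Choose $W\ge1$ so that $Q=[-W,W]^d$ satisfies $(1+\eta)\Pr(\zeta\in Q)\ge1+3\eta/4$. Put $M=\lceil(1+\eta/2)N_n/2\rceil$. By the Chernoff bound, at least $M$ frequencies lie in $Q$, except with probability $e^{-cN_n}$. Condition on which ones do, and relabel the first $M$ as $\zeta_1,\dots,\zeta_M$. They are i.i.d. from an absolutely continuous law $\pi_Q$ on $Q$.

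Let $\mathcal P$ be the span of the monomials of even total degree at most $n$, or the span of those of odd total degree at most $n$. The number of monomials of degree $k$ is nondecreasing in $k$, so the two dimensions differ by at most $N_n-N_{n-1}=o(N_n)$. For large $n$, therefore,
$$m:=\dim\mathcal P\le(1+\eta/4)N_n/2\le(1-\eta/6)M .$$

*Step 2: the sampled values control the polynomial.* Almost surely, any $m$ of the points determine a unique interpolant in $\mathcal P$, because the interpolation determinant is a nonzero polynomial in the points. Hence
$$\mathcal B:=\{P\in\mathcal P:|P(\zeta_j)|\le1\text{ for all }j\le M\}$$
is a bounded polytope. Each of its vertices is a *candidate*, meaning the interpolant of some signs $\pm1$ at some $m$ of the points. There are at most $\binom Mm2^m\le3^M$ candidates.

Call a candidate *thin* if $\pi_Q\{|P|\le1\}<9^{-6/\eta}$. Given its $m$ defining points, a thin candidate belongs to $\mathcal B$ with probability at most $9^{-6(M-m)/\eta}\le9^{-M}$. So no vertex is thin, except with probability $3^{-M}$.

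By absolute continuity, sets of $\pi_Q$-measure at least $9^{-6/\eta}$ have volume bounded below by a positive constant. The Remez inequality now gives $\sup_Q|P|\le K^n$ at every vertex, and by convexity on all of $\mathcal B$.

A univariate polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $3^n$ on the complex unit disc, by Bernstein's inequality. Apply this in each variable and use Cauchy's estimate. Every coefficient of every $P\in\mathcal P$ then satisfies
$$|P_\alpha|\le K^n\max_{j\le M}|P(\zeta_j)|.$$
A union bound gives this for both parities.

*Step 3: duality.* Fix $\alpha$, and take $\mathcal P$ of the same parity as $|\alpha|$. By the Hahn–Banach theorem there are weights with $\sum_j|c_j|\le K^n$ and
$$\sum_jc_jP(\zeta_j)=(-1)^{\lfloor|\alpha|/2\rfloor}P_\alpha\qquad(P\in\mathcal P).$$
Set $u_\alpha(s)=\sum_jc_j\cos\zeta_j^\top s$ if $|\alpha|$ is even, and use sines if it is odd. For $|\alpha'|\le n$ of the same parity,
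$$\partial^{\alpha'}u_\alpha(0)=(-1)^{\lfloor|\alpha'|/2\rfloor}\sum_jc_j\zeta_j^{\alpha'}=\mathbf 1\{\alpha=\alpha'\}.$$
For the opposite parity the derivative is zero. Also $\|\theta_\alpha\|\le\sqrt D\sum_j|c_j|$.

Finally, the derivatives of $f-\Pi f$ of order at most $n$ vanish at $0$. Those of order $n+1$ are bounded by $(1+N_nK^nW^{n+1})|f|_{n+1}$. So (3) gives (4). ∎

## Appendix B. Proof of Lemma 2

Optimality of $w_{t-1}$ on the convex set $\mathcal C$ gives
$$F_{t-1}(w)\ge F_{t-1}^*+(w-w_{t-1})^\top J_{t-1}(w-w_{t-1})\qquad(w\in\mathcal C). \tag{7}$$
Add $(r_t-h_t^\top w)^2$ to both sides and minimize the right side over all $w$. Together with $F_t^*\le F_t(w_{t-1})$, this yields
$$\frac{(r_t-m_t)^2}{1+q_t}\le F_t^*-F_{t-1}^*\le(r_t-m_t)^2. \tag{8}$$
We have $F_0^*=0$, $\sum_t\log(1+q_t)=\Lambda_T$, and $q/(1+q)\le\log(1+q)$. Summing (8) therefore proves the first two claims.

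For the third, use the identity
$$(r-(1-q)m)^2=(1-q)(r-m)^2+qr^2-q(1-q)m^2 .$$
Since $0\le1-q_t\le1/(1+q_t)$, the loss in slot $t$ is at most $F_t^*-F_{t-1}^*+Y^2q_t$. Sum over $t$ and use $q_t\le(1+\bar q)\log(1+q_t)$. ∎

## Appendix C. Proof of Lemma 3

Put $\omega=n^{-\beta}/(2A)\le1/2$. The map $z(s)=(\sin(\omega s_j)/\sin\omega)_{j\le d}$ is a bijection of $\mathcal S$. Let $\mathcal X_n$ consist of the points $x_\alpha=z^{-1}(\alpha/n)$, $|\alpha|\le n$.

With $z_0=1-\sum_{j\ge1}z_j$ and $\alpha_0=n-|\alpha|$, the Lagrange basis for the nodes $\alpha/n$ is
$$L_\alpha(z)=\prod_{j=0}^d\ \prod_{i=0}^{\alpha_j-1}\frac{nz_j-i}{\alpha_j-i}.$$
Each of the $n$ numerator factors has absolute coefficient sum at most $(d+1)n$, and $\prod_j\alpha_j!\ge n!/(d+1)^n$. So $L_\alpha$ has absolute coefficient sum at most $(e(d+1)^2)^n$.

Define the window
$$\chi(s):=A^d\int_{\|\zeta\|_\infty\le1/(2A)}e^{i\zeta^\top s}d\zeta,$$
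which takes values in $[2^{-d},1]$ on $\mathcal S$. Let $E_k$ consist of the restrictions to $\mathcal X_n$ of the functions $v=\chi\cdot(P\circ z)$ with $\deg P\le k$. Uniqueness of interpolation gives $\dim E_k=N_k$. If such a $v$ restricts to $y$, then $P=\sum_\alpha y(x_\alpha)L_\alpha/\chi(x_\alpha)$. Hence $P$ has absolute coefficient sum at most $K^n\|y\|_\infty$.

Expanding the sines gives $P(z(s))=\sum_\xi c_\xi e^{i\xi^\top s}$ with $\|\xi\|_\infty\le n\omega$. Since $\deg P\le k$ and $1\le1/\sin\omega\le4An^\beta$,
$$\sum_\xi|c_\xi|\le K^nn^{\beta k}\|y\|_\infty .$$
Thus $v(s)=\int f(\zeta)e^{i\zeta^\top s}d\zeta$, where $\|f\|_{L^2}\le A^{d/2}\sum_\xi|c_\xi|$ and $f$ is supported in $\|\zeta\|_\infty\le n^{1-\beta}/A$. On that set $\pi\ge e^{-An}$ by as2). Now (1) gives the claim. ∎

## Appendix D. Proof of Theorem 1

Uniformly for $0\le k\le n=O(n_T)$, and with $0^0=1$,
$$k^{\beta k}=T^{k/n_T+o(1)},\qquad K^n=T^{o(1)},\qquad nN_n=o(\Gamma_T). \tag{9}$$
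Moreover, $N_n\sim2x^dD_T$ when $n\sim xn_T$ with $x>0$.

### Part (a)

Let $\rho=(1+\eta/2)^{1/d}>1$. We have $\liminf 2D/N_n>1$, so Lemma 1 applies. We work on its event.

*Step 1: the calibrated features.* Put $\Omega=A(n+1)^{1-\beta}$. By (1) and as2), $\|\partial^\alpha\psi(s)\|\le\Omega^{|\alpha|}$ for $|\alpha|\le n+1$. With $K$ from (4), let
$$\epsilon:=(K/n)^n(3\Omega)^{n+1}=T^{-\rho+o(1)}=o(1/T).$$
For $v\in\mathcal H$ we have $\langle v,\check\psi(s)\rangle=\Pi v(s)$ and $\|v-\Pi v\|_\infty\le\epsilon\|v\|_{\mathcal H}$. Hence $\|\check\psi(s)-\psi(s)\|\le\epsilon$. For large $T$ it follows that $\|\check\psi(s)\|\le2$, $|m_t|\le4b$ and $q_t\le16/\lambda\le1$.

Let $\|v\|_{\mathcal H}\le b$. Evaluating $F_T$ at the orthogonal projection of $v$ onto $\mathcal H_n$ gives
$$F_T^*\le\lambda b^2+\sum_tl_t(\Pi v)\le\lambda b^2+\sum_tl_t(v)+O(\epsilon T). \tag{10}$$

*Step 2: the shrinkage needs no additional features.* Extend $J_{t-1}$ to $\mathcal H$ by $\lambda I$ on $\mathcal H_n^\perp$. Define $\tilde p_t$ like $p_t$, but with $\tilde h(s)=\check\psi(s_t)-\gamma\psi(s)$ in place of $h(s)$. Then $\|\tilde p_t-p_t\|_\infty=O(\epsilon)$. The maps $\psi$ and $\check\psi$ have the same derivatives at $0$ up to order $n$, so $\Pi\tilde p_t=\Pi p_t$.

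The function $\tilde p_t$ is the sum of a linear form and a trilinear form in $\tilde h$. Both have norm at most $b$, because $\|w_{t-1}\|\le b$ and $J_{t-1}\succeq I$. Also $\|\partial^\alpha\tilde h\|\le3\Omega^{|\alpha|}$ for $|\alpha|\le n+1$. Leibniz's rule gives $|\tilde p_t|_{n+1}\le30b(3\Omega)^{n+1}$.

By (4), $\|\Pi p_t-p_t\|_\infty=O(\epsilon)$ and $\|\Pi1-1\|_\infty\le\epsilon$. Thus $\|v_t-f_t\|_\infty=O(\epsilon)$, and (5) gives
$$l_t(v_t)=\big(r_t-(1-q_t)m_t\big)^2+O(\epsilon).$$
The third claim of Lemma 2 and (10) now yield
$$\mathcal R(T)\le(1+16/\lambda)Y^2\Lambda_T+\lambda b^2+o(1). \tag{11}$$

*Step 3: the determinant.* Fix $0\le k\le n$. Let $w\in\mathcal H_n$ be a unit vector orthogonal to $\partial^\alpha\psi(0)$ for all $|\alpha|<k$. Viewed as a function, it satisfies $\|w\|_\infty\le(edA)^kk^{-\beta k}$ by (1), (3) and as2). Therefore
$$|\langle w,h_t\rangle|\le2\big((edA)^kk^{-\beta k}+\epsilon\big).$$
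The orthogonality conditions have codimension at most $N_{k-1}$. By the Courant–Fischer theorem, for $i>N_{k-1}$ the $i$th largest eigenvalue of $\sum_th_th_t^\top$ is at most $8T\big((edA)^{2k}k^{-2\beta k}+\epsilon^2\big)$. Since $\dim\mathcal H_n\le N_n$ and $\lambda\ge1$,
$$\Lambda_T\le\sum_{k=0}^n\binom{k+d-1}{d-1}\big(\log T-2\beta k\log k\big)_++O(nN_n).$$
By (9), the right side is a Riemann sum asymptotic to
$$n_T^d\log T\int_0^{1/2}\frac{x^{d-1}(1-2x)}{(d-1)!}\,dx=\Gamma_T .$$
As $\lambda=\log T$ tends to infinity and is $o(\Gamma_T)$, inequality (11) proves (a).

### Part (b)

We follow the Bayesian approach of [7, 18] and use the van Trees inequality [19]. Suppose a scalar parameter has the cosine-squared prior on an interval of half-width $a$. This prior has Fisher information less than $10/a^2$. If the data have Fisher information at most $I$, then every estimator has mean-square error at least $1/(I+10/a^2)$.

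*Step 1: a bound for any kernel.* Take distinct states $x_1,\dots,x_N$. Their kernel matrix $G$ is positive definite, because a nonzero exponential sum vanishes only on a null set. Write $G=LL^\top$ with $L$ lower triangular and $L_{ii}>0$.

Fix $0<a<\min\{b,Y\}$. Draw $\xi_1,\dots,\xi_N$ independently from the cosine-squared density on $[-a/\sqrt N,a/\sqrt N]$. Let $v$ be the minimum-norm interpolant of the values $L\xi$. Then $\|v\|_{\mathcal H}=\|\xi\|\le a$.

Put $M=\lfloor T/N\rfloor-1$. The trajectory makes $M$ self-transitions at $x_1$, moves to $x_2$, makes $M$ self-transitions there, and so on. In the $i$th block the rewards are independent signs $\pm Y$ with mean $\mu_i=(1-\gamma)v(x_i)$. The other slots, fewer than $2N$, have reward zero. In each of them $v$ loses at most $4a^2$.

In a slot of block $i$, the expected regret against $v$ is $\mathbb E\big((1-\gamma)v_t(x_i)-\mu_i\big)^2$. Condition on $\xi_1,\dots,\xi_{i-1}$, on the earlier blocks, and on the agent's randomness. Since $L$ is lower triangular, $\mu_i$ then has a cosine-squared prior of half-width
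$$a_i=(1-\gamma)aL_{ii}/\sqrt N .$$
Each reward carries Fisher information $1/(Y^2-\mu_i^2)\le1/\sigma^2$, where $\sigma^2=Y^2-a^2$. Block $i$ therefore contributes at least
$$\sum_{j=0}^{M-1}\frac1{j/\sigma^2+10/a_i^2}\ge\sigma^2\log\Big(1+\frac{Ma_i^2}{10\sigma^2}\Big)\ge\sigma^2\log\frac{Ma_i^2}{10Y^2}.$$
Using $\prod_iL_{ii}^2=\det G$, we obtain
$$\mathbb E\,\mathcal R(T)\ge(Y^2-a^2)\Big[N\log\frac{M(1-\gamma)^2a^2}{10NY^2}+\log\det G\Big]-8Na^2. \tag{12}$$
Some fixed trajectory attains at least this average. Taking $N$ fixed but arbitrarily large proves Remark 1.

*Step 2: the choice of states.* Use $\mathcal X_n$ with $n=\lfloor n_T/2\rfloor$ and $N=N_n$. The minimum-norm interpolant of $y$ has squared norm $y^\top G^{-1}y$. By Lemma 3, the $N_k$ smallest eigenvalues of $G^{-1}$ are therefore at most $K^{2n}n^{2\beta k}$.

Symmetry of the $d+1$ coordinates $(\alpha_0,\alpha)$ gives $\sum_{|\alpha|\le n}|\alpha|=\frac d{d+1}nN$. Hence, by (9),
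$$\log\det G\ge-\frac d{d+1}N\cdot2\beta n\log n-O(nN)=-\Big(\frac d{d+1}+o(1)\Big)N\log T .$$
The first term in the bracket of (12) is $(1-o(1))N\log T$. So the bracket is at least $(1-o(1))N\log T/(d+1)$, which is asymptotic to $\Gamma_T$. Since $a$ can be arbitrarily small, (b) follows.

### Part (c)

Let $n$ be least with $N:=N_n\ge2\rho^dD_T+2$, so that $n\sim\rho n_T$. By counting dimensions, there is $g\in\mathbb R^{\mathcal X_n}$ with $\|g\|_\infty=1$ that is orthogonal to the constants and to the restrictions of $\mathcal F$. Let $\bar g\ge1/N$ be the average of $g^2$.

Draw the states independently and uniformly from $\mathcal X_n$, and set $r_t=Yg(s_{t+1})$. Given the past, the function $s\mapsto\gamma v_t(s)-v_t(s_t)$ is orthogonal to $g$. Hence $\mathbb E\,l_t(v_t)\ge Y^2\bar g$.

Put
$$a:=\min\{\gamma Y/2,\ bK^{-n}n^{-\beta n}\}. \tag{13}$$
Lemma 3 provides $v$ with $\|v\|_{\mathcal H}\le b$ and $v=-ag$ on $\mathcal X_n$. Its Bellman residual is $(Y-\gamma a)g(s_{t+1})+ag(s_t)$. Since $g$ has mean zero,
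$$\mathbb E\,l_t(v)=\big((Y-\gamma a)^2+a^2\big)\bar g\le(Y^2-\gamma aY)\bar g. \tag{14}$$
The expected regret is at least $\gamma aYT/N$, which is $T^{1-\rho-o(1)}$ by (9). ∎

## Appendix E. Proof of Theorem 2

We use the error recursion of [6], together with Minkowski's inequality. Norms of sequences are Euclidean norms over $t\le T$.

Let $\Delta_t=\check\psi(s_{t+1})^\top(w_t-w_{t-1})$. Since $\bar v_t=r_t+\gamma\bar v_{t+1}$,
$$e_t-\gamma e_{t+1}=m_t-r_t-\gamma\Delta_t,\qquad l_t(v)=(e_t^*-\gamma e_{t+1}^*)^2 .$$
Both $e_{T+1}$ and $e_{T+1}^*$ are bounded. Hence
$$(1-\gamma)\|e\|\le\|r-m\|+\|\Delta\|+O(1),\qquad\Big(\sum_tl_t(v)\Big)^{1/2}\le(1+\gamma)\|e^*\|+O(1).$$
The second claim of Lemma 2 applies with $B_e=Y+4b$. With (10) and $\Lambda_T=O(\Gamma_T)$, it gives
$$\|r-m\|^2\le\sum_tl_t(v)+O(\Gamma_T).$$
Next apply (7) at time $t$, with $w=w_{t-1}$:
$$\lambda\|w_t-w_{t-1}\|^2\le(r_t-m_t)^2-(F_t^*-F_{t-1}^*).$$
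By Lemma 2, the right sides sum to at most $B_e^2\Lambda_T$. Thus $\|\Delta\|^2=O(\Gamma_T)$. Combining these bounds proves the theorem. ∎

## Appendix F. Proof of Theorem 3

*Upper bound.* Fix $0<x<\min\{\rho,\rho_\nu\}$ and let $n=\lfloor xn_T\rfloor$. Lemma 1 applies because $x<\rho$. On its event, (1), as2) and (9) show that for every $\|v\|_{\mathcal H}\le b$ we can write $\Pi v=\phi^\top w$ with
$$\|v-\Pi v\|_\infty\le T^{-x+o(1)},\qquad\|w\|\le T^{x(1-\beta)/\beta+o(1)} .$$
In particular, $w\in\mathcal C_{2b}$ for large $T$.

Under the constraint, $|r_t-m_t|\le Y+4b$. Without it, a constant bound is assumed. Also $\Lambda_T\le2D\log(1+4T^{1+\nu})=O(\Gamma_T)$. The second claim of Lemma 2 gives
$$\mathcal R(T)\le O(\Gamma_T)+T^{2x(1-\beta)/\beta-\nu+o(1)}+T^{1-x+o(1)} .$$
The inequality $x<\rho_\nu$ is equivalent to $2x(1-\beta)/\beta-\nu<1-x$, so the last term dominates the middle one. Letting $x$ approach $\min\{\rho,\rho_\nu\}$ proves both upper bounds.

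*Lower bound.* Parts (b) and (c) of Theorem 1 supply the exponents $0$ and $1-\rho$. It remains to treat $\rho_\nu<1$. Fix $x\in(\rho_\nu,1)$, and let $n=\lfloor xn_T\rfloor$ and $N=N_n$.

Since $N_n>N_{n-1}$, there is $g\in\mathbb R^{\mathcal X_n}$ with $\|g\|_\infty=1$ that is orthogonal to all polynomials of degree less than $n$. Define $\bar g$, $a$ and $v$ as in part (c) of Appendix D. Then (13) gives $a=T^{-x+o(1)}$.

Put $Z=eA\lceil\log D\rceil$. By as2) and Markov's inequality, all frequencies satisfy $\|\zeta_j\|_\infty\le Z$ with probability at least $1-1/D$. By (3), every $\phi^\top w$ is then within $\varrho\|w\|$ of a polynomial of degree less than $n$, where
$$\varrho:=(dZ)^n/n!=T^{-x/\beta+o(1)} .$$
Here we used $n\log Z=o(\log T)$. So the average of $g\,\phi^\top w$ over $\mathcal X_n$ has modulus at most $\varrho\|w\|$.

Let $T'$ be the largest multiple of $N^2$ not exceeding $T$. For $T'$ slots, repeat an Euler circuit of the complete directed graph with loops on $\mathcal X_n$, with $r_t=Yg(s_{t+1})$. Afterwards stay in place with reward zero.

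Over the first $T'$ slots, every ordered pair of states occurs equally often. Hence, for every $w$,
$$F_T(w)\ge T^{-\nu}\|w\|^2+T'\big(Y^2\bar g-2Y\varrho\|w\|\big)\ge T'Y^2\bar g-Y^2\varrho^2T^{2+\nu}.$$
By the first claim of Lemma 2, the algorithm's loss is at least the right side, for either choice of $\mathcal C$. By the computation in (14), the loss of $v$ is at most $T'(Y^2-\gamma aY)\bar g+N^2a^2$. Therefore
$$\mathcal R(T)\ge T^{1-x-o(1)}-T^{2+\nu-2x/\beta+o(1)}-o(1).$$
The first term dominates because $x>\rho_\nu$. Let $x$ decrease to $\rho_\nu$. ∎

## Appendix G. Proof of Theorem 4

Let $n$ be largest with $N_n\le D$, so that $n\asymp D^{1/d}$ and $N_n\asymp D$. Apply Lemma 1 with $\eta=1$. With $K$ from (4), put $\Omega=n/(e^2K)$, which is at least $1$ for large $D$. Split the spectral integral of $\kappa$ at $\|\zeta\|_\infty=\Omega$, and write $v=v_{\rm lo}+v_{\rm hi}$ accordingly.

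*Low frequencies.* We have $|v_{\rm lo}|_{n+1}\le C\Omega^{n+1}$. By (4),
$$\|v_{\rm lo}-\Pi v_{\rm lo}\|_\infty\le C\Omega e^{-2n}\le Ce^{-n}.$$

*High frequencies.* Put $\tau=\Pr(\|\zeta\|_\infty>\Omega)$ and $\ell=\log(D/\delta)/D$. If $\tau\le\ell$, approximate $v_{\rm hi}$ by zero. The error is at most $C\tau\le C\sqrt{\tau\ell}$.

If $\tau>\ell$, define
$$\hat k(z):=\frac1D\sum_{j\le D}\mathbf 1\{\Omega<\|\zeta_j\|_\infty\le D^{1/p}\}\cos\zeta_j^\top z,\qquad z\in[-2,2]^d .$$
By Markov's inequality, $\mathbb E\hat k$ differs from the high-frequency part of $\kappa$ by $O(1/D)$. Both $\hat k$ and $\mathbb E\hat k$ are $dD^{1/p}$-Lipschitz in the maximum norm. Each summand is bounded by $1$ and has variance at most $\tau$.

Apply Bernstein's inequality on a grid of mesh $D^{-1-1/p}$, which has $D^{O(1)}$ points. With probability at least $1-\delta$,
$$\sup_z|\hat k(z)-\mathbb E\hat k(z)|=O\big(\sqrt{\tau\ell}+\ell\big)=O\big(\sqrt{\tau\ell}\big).$$
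The function $\sum_ia_i\hat k(\cdot-x_i)$ lies in the RF span. It is within $O(C\sqrt{\tau\ell})$ of $v_{\rm hi}$.

*Regret.* These events do not depend on $v$. On their intersection, every comparator has an approximant $\phi^\top w$ with $\|\phi^\top w-v\|_\infty\le C\epsilon_D$. Since $\|v\|_\infty\le C$ and $\epsilon_D\le1$, we have $w\in\mathcal C_{2C}$ and $w^\top J_0w\le4C^2$. Moreover,
$$l_t(\phi^\top w)-l_t(v)\le2C\epsilon_D(2Y+6C).$$
By (6), $h_t^\top J_0^{-1}h_t\le8D$. The arithmetic–geometric mean inequality then gives $\Lambda_T\le2D\log(1+4T)$. The second claim of Lemma 2, with $B_e=Y+4C$, completes the proof. ∎
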